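# ALMOST ROOT-n ESTIMATION OF DIMENSION SPECTRA FOR SMOOTH CONFORMAL REPELLERS AND HYPERBOLIC ATTRACTORS WITH ONE STABLE DIRECTION

Claude

*Autonomous unpublished manuscript*

We study estimation of the Hentschel–Procaccia dimension spectrum of a measure $\mu$ of one of two kinds: a Gibbs measure with $C^\infty$ potential on a mixing $C^\infty$ conformal repeller, or the SRB measure of a mixing $C^\infty$ hyperbolic attractor with one stable direction. The dynamics is unknown, and exact scaling is not assumed. The $n$ observations may be independent, or stationary with summable correlations for Lipschitz functions. We construct an estimator whose error is at most $n^{-1/2+o(1)}$ almost surely, uniformly over any given bounded interval of orders $q$, negative ones included. The rate survives additive noise of known law whose characteristic function has a polynomial lower bound. For independent samples from repellers and $q\ne-1$, the exponent $1/2$ cannot be improved.

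The main step is to prove that, for these measures and every real $q$, the Mellin transform of the smoothed generalized correlation integral is meromorphic in the whole plane.

*Keywords and Phrases:* Generalized dimensions; Lacunarity; Complex dimensions; Kernel estimates; Transfer operators; Deconvolution; Rates of convergence

## 1. INTRODUCTION

Throughout, $\mu$ is a compactly supported Borel probability measure on $\mathbb R^p$ and $B(x,h)$ is a Euclidean ball. Fix a radial $C^\infty$ kernel $K(x)=K_0(|x|^2)$ with $0\le K\le1$, equal to one for $|x|\le1/2$ and to zero for $|x|\ge1$. Writing the bandwidth as $h=e^{-t}$, put

$$m_t(x)=\int K(e^t(y-x))\,d\mu(y),\qquad Z(q,t)=\int m_t(x)^q\,d\mu(x).\tag{1}$$

For $q\ne0$ this is $\Lambda_\mu(q;K_h)^q$ in the notation of Frigyesi and Hössjer (2001).

**DEFINITION 1** The dimension spectrum of $\mu$ is given by

$$d_\mu(q)=-\lim_{t\to\infty}\frac{\log Z(q,t)}{qt}\quad(q\ne0),\qquad d_\mu(0)=-\lim_{t\to\infty}\frac1t\int\log m_t\,d\mu,$$

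provided that the limits exist.

These are the dimensions of Hentschel and Procaccia (1983). They do not depend on $K$, and for $q>-1$ they agree with Rényi's grid dimensions (Frigyesi and Hössjer, 2001, Theorem 1). The orders $0$ and $1$ give the information and correlation dimensions.

With $\tau(q)=qd_\mu(q)$, write

$$Z(q,t)=u_q(t)e^{-\tau(q)t}.\tag{2}$$

One speaks of *exact scaling* if $u_q$ is eventually constant, and of *lacunarity* if it oscillates. The customary estimate of $\tau(q)$ is a slope in a log–log plot. If $\log u_q$ is only known to be bounded, a slope over a window of length $T$ has bias $O(1/T)$. A sample of size $n$ resolves only $T=O(\log n)$, so the resulting error bound is logarithmic.

Frigyesi and Hössjer (2001, Corollary 3) proved consistency of the slope for all $q$ under exact scaling. They left open the removal of that assumption, as well as convergence rates. Theiler (1988) and Serinko (1996) had shown that lacunarity defeats standard estimators. Consistency with shrinking bandwidths is treated for particular orders by Cutler (1991), Serinko (1994) and Cholaquidis *et al.* (2024). The root-$n$ limit theorems of Denker and Keller (1986) and Keller (1997) concern fixed bandwidths, and need a scaling assumption to become statements about dimension.

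We show that, for two standard classes of smooth nonlinear dynamical systems, lacunarity does not affect the exponent of the rate. The spectrum can be estimated with error $n^{-1/2+o(1)}$ on bounded intervals of orders (Theorem 3). The estimator uses neither the map nor the time order of the data. Without noise, it is eventually computed from the plug-in version of (1).

The argument has two parts. In Section 2 we state that the Laplace transform of $Z(q,\cdot)$ continues meromorphically to the whole plane (Theorem 1). It follows that some signed moving average makes $u_q$ constant, up to an error that decays faster than any prescribed exponential. This average depends on the unknown system. After estimating $Z$ in Section 3, we show in Section 4 that it may be replaced by one fitted to the data. That section also contains the lower bound. Section 5 interprets the method in terms of kernels, and the proofs are collected in Section 6.

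Several ideas are borrowed. Mellin transforms of correlation integrals, and their poles for linear Cantor sets and Julia sets, were studied by Bessis *et al.* (1987). See Lapidus and van Frankenhuijsen (2013) for complex dimensions, and Mijović and Olsen (2013) for symbolic multifractal zeta functions. Our spectral estimates follow Ruelle (1989), Baladi and Tsujii (2007) and Faure *et al.* (2008). What has to be added is a reduction of the nonlinear functional (1) to transfer operators of finite matrix size. The idea that a fitted filter inherits the accuracy of an unknown good one, because convolutions commute, comes from adaptive denoising (Goldenshluger and Nemirovski, 1997; Juditsky and Nemirovski, 2009).

## 2. MEROMORPHIC SCALING OF REPELLERS AND ATTRACTORS

**DEFINITION 2** (Repeller measures.) Let $F$ be a $C^\infty$ map from a neighbourhood of a compact set $J\subset\mathbb R^p$ into $\mathbb R^p$. Suppose that $DF(x)$ is $e^{r(x)}$ times an orthogonal matrix, with $r>0$, that $F^{-1}J=J=FJ$, and that $F|J$ is topologically mixing. A probability measure $\mu$ on $J$ is a *repeller measure* if, for some $C^\infty$ function $\varphi$,

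$$\mu(FE)=\int_Ee^{-\varphi}d\mu$$

whenever $F$ is injective on the Borel set $E\subset J$. In this case we put $p_u=0$.

**DEFINITION 3** (Attractor measures.) Let $\mathcal M\subset\mathbb R^p$ be an embedded $C^\infty$ manifold and $f$ a $C^\infty$ diffeomorphism between open subsets of $\mathcal M$. Let $J$ be a compact, topologically mixing, uniformly hyperbolic attractor of $f$, with $\dim E^s=1$ and $\dim E^u=p_u\ge1$. Its Sinai–Ruelle–Bowen (SRB) measure is called an *attractor measure*. In this case $e^{-\varphi}$ denotes the Jacobian of $Df|E^u$, and $e^{-r}$ the norm of the map induced by $Df$ on $T\mathcal M/E^u$.

*Example 1* Definition 2 covers all equilibrium states of $C^\infty$ potentials, since the leading eigenfunction of the transfer operator is smooth near $J$ (Ruelle, 1989). Possibly after passing to an iterate, it applies to strongly separated self-similar sets, smooth nonlinear Cantor repellers on the line, and Julia sets of hyperbolic polynomials. Definition 3 covers Anosov maps of the two-torus, Plykin attractors, and their images under smooth embeddings such as delay reconstructions.

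Introduce

$$\zeta(q,s)=\int_0^\infty e^{st}Z(q,t)\,dt,\qquad\operatorname{Re}s<\tau(q).$$

In the variable $h$ this is a Mellin transform. Under exact scaling it has a single pole, at $\tau(q)$. We shall allow any discrete set of poles, with some uniformity in $q$.

**DEFINITION 4** (Meromorphic scaling.) The measure $\mu$ has *meromorphic scaling* if $\tau$ exists and is real analytic on $\mathbb R$, and the following conditions hold for every compact interval $Q$.

(i) $\mu(B(x,2h))\le C\mu(B(x,h))$ for $x\in\operatorname{supp}\mu$ and $h>0$.

(ii) $C^{-1}\le u_q(t)\le C$ for $q\in Q$ and $t\ge0$.

(iii) For every $R>0$ there are a constant $C_R$ and real polynomials $P_q$, $q\in Q$, with $P_q(0)=1$ and with degrees and coefficients bounded by $C_R$, such that

$$zP_q(z)\,\zeta(q,\tau(q)-z)$$

extends holomorphically to $|z|<R$ and is bounded there by $C_R$.

**THEOREM 1** (Meromorphic continuation.) *Every repeller measure and every attractor measure has meromorphic scaling. In particular, $\zeta(q,\cdot)$ is meromorphic in $\mathbb C$ for every real $q$.*

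Here $\tau(q)$ is the root of

$$\mathcal P\big((1+q)\varphi+(\tau-p_uq)r\big)=0,\tag{3}$$

where $\mathcal P$ is the topological pressure. Formulas of this kind are well known (Simpelaere, 1994; Pesin and Weiss, 1997), and the new assertion is (iii). It requires no non-lattice or Diophantine condition.

## 3. ESTIMATION OF THE KERNEL FUNCTIONAL

Let $\{X_j\}$ be stationary with marginal distribution $\mu$, and assume that

$$\operatorname{Var}\Big(\sum_{j=1}^ne^{i\omega\cdot X_j}\Big)\le Cn(1+|\omega|)^2,\qquad\omega\in\mathbb R^p.\tag{4}$$

This holds for independent observations, and whenever correlations of Lipschitz functions decay at a summable rate. It thus holds for orbits under the equilibrium states and SRB measures above (Bowen, 1975).

We observe $Y_j=X_j+N_j$. The $N_j$ are i.i.d. and independent of $\{X_j\}$, with a known characteristic function $\Phi$ such that

$$|\Phi(\omega)|\ge c(1+|\omega|)^{-b}.\tag{5}$$

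The noiseless case $N_j=0$ is included, and so is Laplace noise of any size.

Let $\nu_n$ be the tempered distribution whose characteristic function is $n^{-1}\sum_je^{i\omega\cdot Y_j}/\Phi(\omega)$. Without noise it is the empirical measure. Fix an integer $\ell>p/2+\max(1,b)$, and let $\|\cdot\|_{-\ell}$ be the norm of the Sobolev space $H^{-\ell}(\mathbb R^p)$.

**LEMMA 1** *Under (4) and (5), almost surely, $\|\nu_n-\mu\|_{-\ell}\le\delta_n:=n^{-1/2}\log^3n$ for all large $n$.*

From now on $Q=[-q_*,q_*]$ with $q_*\ge1$. Suppose that $\mu$ has meromorphic scaling, and put $a_0=-\tau(-2)$. For $x\in\operatorname{supp}\mu$, condition (i) gives

$$Z(-2,t)\ge\mu(B(x,h))\,\mu(B(x,2h))^{-2}\ge c/m_t(x).$$

Also $Z(-2,t)\le(\min_{\operatorname{supp}\mu}m_t)^{-2}$. Hence, by (ii),

$$ce^{-a_0t}\le\min_{\operatorname{supp}\mu}m_t\le Ce^{-a_0t/2}.\tag{6}$$

For a real distribution $\nu\in H^{-\ell}$, define $m_t^\nu$ as in (1). Let $\vartheta$ be a smooth nondecreasing function, equal to zero below $1/2$ and to one above $1$. Given $T\ge3$ and an integer $a\ge1$, put

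$$\hat Z(q,t)=\big\langle\nu,\ (m_t^\nu)^q\,\vartheta(e^{3aT}m^\nu_t)\big\rangle,\qquad0\le t\le2T,\tag{7}$$

where the test function is zero wherever the cutoff vanishes. Put also $A=3a(2q_*+\ell)+4\ell^2+1$.

**LEMMA 2** *Suppose that $\mu$ has meromorphic scaling and $a\ge a_0$. If $T$ is large and $e^{AT}\|\nu-\mu\|_{-\ell}\le1$, then*

$$\Delta:=\sup_{q\in Q,\ 0\le t\le2T}\Big|\frac{\hat Z(q,t)}{Z(q,t)}-1\Big|\le Ce^{(A-1)T}\|\nu-\mu\|_{-\ell}.$$

*Moreover, the cutoff in (7) equals one on $\operatorname{supp}\mu$.*

For noiseless data, (7) is then the usual statistic $n^{-1}\sum_i\big(n^{-1}\sum_jK((X_j-X_i)/h)\big)^q$.

## 4. ESTIMATION OF THE DIMENSION SPECTRUM

The estimator is suggested by the simplest case.

*Example 2* (Self-Similar Measures.) Let $\mu$ be strongly separated and self-similar, with weights $p_i$ and ratios $e^{-l_i}$. For large $t$ we have $u_q(t)=\sum_i\pi_iu_q(t-l_i)$, where the numbers $\pi_i=p_i^{1+q}e^{\tau(q)l_i}$ sum to one. Consequently $\sum_i\pi_i\int_{t-l_i}^tu_q$ has derivative zero. Thus a suitable moving average of $u_q$ is constant, however much $u_q$ oscillates.

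We therefore look for an exponent $s$ such that *some* moving average of $e^{st}\hat Z(q,t)$ is constant. Put

$$\mathcal E(s,w)=\int_0^T\Big(\int_0^Tw(v)e^{s(t+v)}\hat Z(q,t+v)\,dv-1\Big)^2dt.\tag{8}$$

**DEFINITION 5** The estimate $\hat\tau_T(q)$ is the smallest $s$ at which (8) attains its minimum over real $s$ and real functions $w$ with

$$\|w\|_{L^2[0,T]}\le T,\qquad\Big|s+\frac{\log\hat Z(q,T)}T\Big|\le\frac{\log T}T.$$

For fixed $s$ this is a ridge regression. Here and below, a statistic is given the value one when it is undefined.

**THEOREM 2** (Error bound.) *Suppose that $\mu$ has meromorphic scaling and $a\ge a_0$. For every $R>0$ there is a $T_0$ such that*

$$\sup_{q\in Q}|\hat\tau_T(q)-\tau(q)|\le e^{AT}\|\nu-\mu\|_{-\ell}+e^{-RT}$$

*whenever $T\ge T_0$ and $e^{AT}\|\nu-\mu\|_{-\ell}\le1$.*

The constant $A$ does not depend on $R$. With $\nu=\nu_n$ and $T=\gamma\log n$, the error is therefore $O(n^{A\gamma}\delta_n)$ for every small $\gamma>0$. Three further steps remove the tuning constants and take care of orders near zero.

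First, with $t=\sqrt{\log n}$, choose

$$a=\Big\lceil1-\frac2t\log\inf\big\{m_{t-2}^{\nu_n}(x):\ m_t^{\nu_n}(x)\ge n^{-1/4}\big\}\Big\rceil.\tag{9}$$

Secondly, choose $T$ by the method of Lepskii (1990). Among the integers in $[3,(\log n)/(3A)]$, let $\hat T$ be the smallest $T$ such that

$$\sup_Q|\hat\tau_T-\hat\tau_{T'}|\le4e^{AT'}\delta_n\tag{10}$$

for all larger $T'$ in that range.

Finally, let $k=\lceil\sqrt{\log n}\,\rceil$ and $\eta=e^{-k}$, and define

$$\hat d_n(q)=\begin{cases}\hat\tau_{\hat T}(q)/q,&|q|\ge\eta,\\[2pt]\sum_{j=1}^k(-1)^{j-1}\binom kj\hat d_n(q+2j\eta),&|q|<\eta.\end{cases}\tag{11}$$

This estimator requires no knowledge of $\mu$. Our main result is the following.

**THEOREM 3** (Almost parametric rate.) *Let $\mu$ be a repeller measure, an attractor measure, or any other measure with meromorphic scaling. Assume (4) and (5). Then, almost surely, for every $\varepsilon>0$,*

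$$n^{1/2-\varepsilon}\sup_{q\in Q}|\hat d_n(q)-d_\mu(q)|\to0.$$

In particular, the band $\hat d_n\pm n^{-1/2+\varepsilon}$ eventually contains the spectrum on all of $Q$.

A lower bound needs some care. Distinct Gibbs measures are typically mutually singular, and on a known Cantor set one exact observation can reveal the measure. This is no longer so when the coordinates are unknown.

**THEOREM 4** (Optimality of the exponent.) *Let $q\ne-1$, and let $\tilde d_n$ be any sequence of measurable estimators based on independent noiseless observations in $\mathbb R$. There is a repeller measure $\mu$ such that*

$$\liminf_{n\to\infty}\mathbb P_\mu\big(|\tilde d_n-d_\mu(q)|\le n^{-1/2}(\log n)^{-2}\big)=0.$$

*Remark 1* (Scope.) Theorem 3 is asymptotic for each fixed $\mu$, and we make no claim about moderate sample sizes. Theorem 1 does not cover non-uniformly hyperbolic attractors such as Hénon's, and (5) excludes Gaussian noise. Theorem 4 does not exclude faster rates for procedures that learn the map from consecutive points of an orbit.

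## 5. CONNECTIONS TO HIGHER ORDER KERNELS

When $q=1$, the functional (1) is linear in $K$. The moving average in (8) then amounts to replacing $K$ by the signed kernel

$$K^w(x)=\int_0^Tw(v)e^{sv}K(e^vx)\,dv.$$

Definition 5 thus selects the kernel for which the correlation integral comes closest to exact scaling.

If $\mu$ has a smooth density, $Z(1,t)$ has an expansion in the powers $h^p,h^{p+2},h^{p+4},\dots$. The higher order kernels of density estimation cancel the terms after the first, whose exponents are known in advance. For the measures of Theorem 1, these exponents are replaced by the poles of $\zeta$, which are complex and unknown. Theorem 2 shows that they can be cancelled without being located.

This also explains the tolerance to noise. Bandwidths no smaller than $n^{-2\gamma}$ suffice, for any fixed $\gamma>0$, and at such bandwidths deconvolution under (5) costs only a small power of $n$.

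## 6. PROOFS

Until the end of the proof of Theorem 1, $n$ counts iterates. Passing to an iterate of the map, we may assume that $r\ge\log2$ on $J$ and that $Df$ expands $E^u$ by a factor of at least two.

For a repeller, an *orbit* is a sequence in $J$ with $Fx_{n+1}=x_n$, and $S_ng=\sum_{j=1}^ng(x_j)$. For an attractor, $x_n=f^nx_0$ and $S_ng=\sum_{j=0}^{n-1}g(x_j)$. Fix a large $v_0$. For $v\in[v_0,v_0+1+\max_Jr]$ put

$$t_n=v+S_nr,\qquad h_n=e^{-t_n}\le2^{-n},\qquad\tilde M_n=h_n^{-p_u}e^{-S_n\varphi}\,m_{t_n}(x_n).$$

Constants are uniform in $n$, $v$, the orbit and $q\in Q$. A family of functions is *uniformly smooth* if, for each $k\ge0$, its derivatives of order $k$ are uniformly bounded.

We use the following standard facts (Bowen, 1975; Pesin and Sinai, 1982; Parry and Pollicott, 1990).

- In both cases $\operatorname{supp}\mu=J$, and in a Markov coding $\mu$ has the Gibbs property for the Hölder potential $\varphi$, whose pressure is zero.
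- For an attractor, local unstable leaves are uniformly smooth and vary continuously with all their derivatives. The conditional densities of $\mu$ on them have uniformly smooth logarithms.
- A composition of $j$ uniformly smooth uniform contractions has derivatives of each positive order that are exponentially small in $j$. Hence, for an attractor, $S_nr$ and $S_n\varphi$ have bounded derivatives of each positive order as functions of $x_n$ along its leaf.

For an attractor, $\hat x_n$ denotes the jet, of some fixed finite order, of the unstable leaf at $x_n$. It includes a choice of unit normal in $T\mathcal M$, the side being transported by $f$.

**LEMMA 3** (Linear recursions.) *For every $N\ge1$ there are numbers $M_n$ and vectors $V_n$, of a fixed finite length, such that $C^{-1}\le M_n,\tilde M_n\le C$, $|V_n|\le Ch_n$ and*

$$\begin{aligned}\tilde M_n&=M_n+\mathsf b_nV_n+O(h_n^N),\\M_{n+1}&=M_n+\mathsf a_nV_n+O(h_n^N),\\V_{n+1}&=\mathsf A_nV_n+O(h_n^N).\end{aligned}\tag{12}$$

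*For a repeller, $\mathsf b_n=0$, and $\mathsf a_n,\mathsf A_n$ are fixed smooth functions of $x_{n+1}$. For an attractor, $\mathsf a_n,\mathsf b_n,\mathsf A_n$ are fixed smooth functions of $\hat x_n$, and $M_n,V_n$ are uniformly smooth functions of $x_n$ along its unstable leaf.*

*Proof for repellers* For a test function $G$ supported in $B(0,2)$, put

$$U_n(G)=e^{-S_n\varphi}\int G\Big(\frac{y-x_n}{h_n}\Big)d\mu(y).$$

By bounded distortion, $|U_n(G)|\le C\|G\|_\infty$ and $M_n:=U_n(K)=\tilde M_n\ge C^{-1}$.

Let $g$ be the inverse branch of $F$ taking $x_n$ to $x_{n+1}$. For $G$ supported in $B(0,1)$, Definition 2 gives $U_{n+1}(G)=U_n(G^{h_n})$, where

$$G^h(y)=G\Big(e^{r(x_{n+1})}\frac{g(x_n+hy)-x_{n+1}}h\Big)\exp\big(\varphi(g(x_n+hy))-\varphi(x_{n+1})\big).$$

This is smooth in $(h,y)$ up to $h=0$, and $G^0=G\circ O$ for an orthogonal matrix $O$. In particular $G^0=K$ when $G=K$.

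Let $\mathcal G_i$ be the finite set of functions $y^{\mathbf m}K_0^{(l)}(|y|^2)$ with $l\le i$ and $|\mathbf m|\le3i$. In the expansion of the argument of $G$, the coefficient of $h^j$ is a polynomial in $y$ of degree $j+1$. For its squared length the degree is $j+2$, which is at most $3j$ when $j\ge1$. So for $G\in\mathcal G_i$, the coefficient of $h^j$ in $G^h$ is a linear combination of elements of $\mathcal G_{i+j}$, with coefficients smooth in $x_{n+1}$.

Let $V_n$ consist of the numbers $h_n^iU_n(G)$ with $1\le i<N$ and $G\in\mathcal G_i$. Since $h_{n+1}=e^{-r(x_{n+1})}h_n$, Taylor's formula gives (12). ■

*Proof for attractors* We proceed in five steps.

*Step 1: coordinates.* For small $\sigma\in E_x^u$, let $c_x(\sigma)$ be the point of the local unstable leaf such that $c_x(\sigma)-x$ projects orthogonally to $\sigma$. Let $\Xi_x(\sigma,\eta)$ be the point at signed distance $\eta$ along the geodesic of $\mathcal M$ normal to the leaf at $c_x(\sigma)$. In the charts at $x_n$ and $x_{n+1}$, the map $f$ has the form

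$$(\sigma,\eta)\mapsto\big(\alpha_n(\sigma,\eta),\ e^{-r(x_n)}\eta\,\beta_n(\sigma,\eta)\big).$$

Here $\alpha_n(0,0)=0$, $D_\sigma\alpha_n(0,0)=Df|E^u$ and $\beta_n(0,0)=1$. The Taylor coefficients of $\Xi_{x_n}$, $\alpha_n$ and $\beta_n$ at the origin are smooth functions of a finite jet of the leaf, because their construction makes sense for any nearby hypersurface. To avoid choosing frames, we regard tensors on $E^u$ as tensors on $\mathbb R^p$ by orthogonal projection.

*Step 2: slices of $\mu$.* Choose $\rho$ small and then $v_0$ large. The local leaves that meet the slab $\{|\sigma|\le\rho,\ |\eta|\le4h_0\}$ at $x_0$ are $C^1$-small graphs $\eta=\eta_0(\sigma)$ over $|\sigma|\le\rho$. On their union, $\mu$ is an integral of measures $\varrho_0(\sigma)d\sigma$, with $\varrho_0(0)=1$, against a measure $\varpi$ of bounded mass on the set of leaves.

Map each graph forward, discarding at each step the part outside $|\sigma|\le\rho$. The map $\sigma\mapsto\alpha_n(\sigma,\eta_n(\sigma))$ expands by at least $3/2$, and its image covers this ball. We obtain graphs $\eta_n=h_n\xi_n$, whose transported densities we write as $e^{S_n\varphi}\varrho_n$. The $\eta_n$ are uniformly smooth, being nearly horizontal pieces of unstable leaves.

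Consider an orbit segment that stays in these coordinate boxes. Its second coordinate decreases geometrically forwards, and its first satisfies $|\sigma_j|\le\frac23|\sigma_{j+1}|+C|\eta_j|$. Thus $\sum_j(|\sigma_j|+|\eta_j|)$ is small, and the product of the $\beta_j$ lies in $[1/2,2]$. By backward induction, every point of the slab $\{|\sigma|\le\rho,\ |\eta|\le2h_n\}$ at $x_n$ comes in this way from the original slab.

Let $s_j$ send the coordinate $\sigma$ on the $n$th graph to the corresponding coordinate on the $j$th. Then

$$\xi_n=(\xi_0\circ s_0)\prod_{j<n}\beta_j(s_j,\eta_j\circ s_j),\qquad\log\varrho_n=\log\varrho_0\circ s_0+\sum_{j<n}\lambda_j\circ s_j,$$

where

$$\lambda_j(\sigma)=-\varphi(x_j)-\log\big|\det D_\sigma[\alpha_j(\sigma,\eta_j(\sigma))]\big|=O(|\sigma|+|\eta_j|+|D\eta_j|).$$

The derivatives of $s_j$ are exponentially small in $n-j$, and $h_0$ is bounded below. The first formula therefore shows that the $\xi_n$ are uniformly smooth. Then $|D\eta_j|\le Ch_j$, and the second formula shows that the $\log\varrho_n$ are uniformly smooth too.

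For smooth $G$ supported in $[-2,2]$, put

$$U_n(\sigma;G)=\int G(\xi_n(\sigma))\,\varrho_n(\sigma)\,d\varpi.$$

By invariance of $\mu$, this is the density of the $\sigma$-marginal of $e^{-S_n\varphi}G(\eta/h_n)\,d\mu$ in the chart at $x_n$. We have shown that

$$|D^k_\sigma U_n(\sigma;G)|\le C_k\|G\|_{C^k}.\tag{13}$$

Let $\bar K(\xi)=\int_{\mathbb R^{p_u}}K_0(|y|^2+\xi^2)\,dy$ and $M_n=U_n(0;\bar K)$. Leaves that meet a sufficiently small ball of fixed radius about $x_0$ have $|\xi_n|\le1/4$. Their $\varpi$-mass is bounded below, because $\operatorname{supp}\mu=J$ is compact. Hence $C^{-1}\le M_n\le C$.

We call the tensor $h_n^iD_\sigma^kU_n(0;G)$ the *moment of type* $(i,k,G)$ at time $n$. Thus $M_n$ has type $(0,0,\bar K)$.

*Step 3: expansion of $\tilde M_n$.* With $h=h_n$,

$$\tilde M_n=\int_{E^u}U_n(hy;K_{h,y})\,dy,\qquad K_{h,y}(\xi)=K\Big(\frac{\Xi_{x_n}(hy,h\xi)-x_n}h\Big).$$

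The integrand vanishes for $|y|>2$. The function $K_{h,y}(\xi)$ is smooth up to $h=0$, where it equals $K_0(|y|^2+\xi^2)$. Its Taylor coefficients in $h$ are sums of polynomials in $(y,\xi)$ times derivatives of $K_0$ at $|y|^2+\xi^2$.

Expand also in the first argument of $U_n$, bound the remainders by (13), and integrate over $y$. Up to $O(h_n^N)$, we find that $\tilde M_n-M_n$ is a linear combination of moments with $1\le i<N$. The coefficients are smooth in $\hat x_n$. The functions $G$ that occur belong to a fixed finite list, each of the form $\xi^j\int|y|^{2j'}K_0^{(l)}(|y|^2+\xi^2)\,dy$.

*Step 4: one iterate.* Let $G$ be supported in $[-1,1]$. For one leaf, and a test function $g$ supported near zero,

$$\int g\,G(\xi_{n+1})\varrho_{n+1}\,d\sigma'=e^{-\varphi(x_n)}\int g\big(\alpha_n(\sigma,h\xi_n)\big)\,G\big(\xi_n\beta_n(\sigma,h\xi_n)\big)\varrho_n\,d\sigma\tag{14}$$

at $h=h_n$. Keep the functions $\xi_n,\varrho_n$ fixed, and let $h$ vary in $[0,h_n]$. After a change of variables the right side is $\int g(\sigma')W(\sigma',h)\,d\sigma'$, with $W$ uniformly smooth. We may therefore apply Taylor's formula in $h$ to $D_{\sigma'}^kW(0,h)$.

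To identify the coefficients, differentiate (14) $j$ times at $h=0$. This gives integrals of terms

$$c(\sigma)\,(D^{j'}g)(\alpha_n(\sigma,0))\ \xi_n^{\,j+l}\,G^{(l)}\big(\xi_n\beta_n(\sigma,0)\big)\varrho_n,\qquad j'+l\le j,$$

where $c$ is built from derivatives of $\alpha_n$ and $\beta_n$ and does not depend on the leaf. Substitute $\sigma'=\alpha_n(\sigma,0)$, integrate by parts, and take $k$ derivatives of the resulting density at zero. Altogether at most $k+j'$ derivatives are taken. One that falls on $G^{(l)}$ through the explicit factor $\beta_n(\sigma,0)$ raises both $l$ and the power of $\xi_n$ by one. Those that act through $\xi_n$ and $\varrho_n$ produce, after integration against $\varpi$, derivatives of $U_n$.

Consequently, up to $O(h_n^N)$, a moment of type $(i,k,G)$ at time $n+1$ is a linear combination of moments at time $n$ of the types

$$\big(i+j,\ k',\ \xi^{j+l}G^{(l)}(\xi)\big),\qquad j\ge0,\quad i+j<N,\quad k'+l\le k+j.\tag{15}$$

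The coefficients are smooth in a finite jet $\hat x_n$. When $k=j=0$, the only term is the original type, with coefficient $e^{-ir(x_n)}$.

Call the types (15) the descendants of $(i,k,G)$. By Leibniz' rule, a descendant of a descendant is a linear combination of descendants. Let $V_n$ list the moments of all descendants of $(0,0,\bar K)$ and of the types in Step 3, with $M_n$ itself omitted. This list is finite, and all its members have $i\ge1$. This proves (12).

The bounds on $\tilde M_n$ follow from $\tilde M_n=M_n+O(h_n)$ for large $n$, and from compactness of the support for bounded $n$.

*Step 5: smoothness along the leaf.* Let $x_n'$ be close to $x_n$ on the same leaf, and mark its quantities with a prime. The two charts have the same coordinate $\eta$, and their first coordinates are related by $c=c_{x_n}^{-1}\circ c_{x_n'}$. Hence

$$U_n'(\sigma;G)=e^{S_n\varphi-S_n'\varphi}\,|\det Dc(\sigma)|\ U_n\big(c(\sigma);\,G(\,\cdot\,h_n/h_n')\big).$$

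The map $c$ and the two ratios $e^{S_n\varphi-S_n'\varphi}$ and $h_n/h_n'$ are uniformly smooth in $x_n'$. By (13), so are all the moments. ■

We next need a spectral estimate. For an attractor, $f$ induces a local diffeomorphism $\hat f$ of the manifold of jets of co-oriented hypersurfaces. The jets of unstable leaves form a compact invariant set $\hat J$, and the leaves lift to uniformly smooth submanifolds contained in $\hat J$.

Let $W=e^{\psi_0+q\psi_1+sr}W_0(q)$, where $\psi_0,\psi_1$ are smooth functions and $W_0(q)$ is a smooth matrix function that is polynomial in $q$. Let $\chi$ be a smooth cutoff, equal to one on $J$ (respectively $\hat J$) and supported in a small neighbourhood of it. For vector functions $B$, put

$$\mathcal LB(x)=\sum_{Fx'=x}(\chi WB)(x')\quad\text{(repeller)},\qquad\mathcal LB=\chi W\cdot(B\circ\hat f)\quad\text{(attractor)}.$$

**LEMMA 4** (Resolvents.) *For every $R$ there is a Banach space $\mathcal H$, containing the smooth compactly supported functions, with the following properties.*

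(a) *For $q\in Q$, the operator $(I-\mathcal L)^{-1}$ on $\mathcal H$ is meromorphic in $\operatorname{Re}s<R$, and it equals $\sum_n\mathcal L^n$ for large negative real $s$. For each compact subset of the half-plane there are monic polynomials $D_q$, with degrees and roots bounded uniformly in $q\in Q$, such that $D_q(s)(I-\mathcal L)^{-1}$ is uniformly bounded on that subset.*

(b) *For a repeller, evaluations at points of $J$ are uniformly bounded functionals on $\mathcal H$. For an attractor, integration against a smooth density $g$, compactly supported in a lifted local unstable leaf, extends to a functional of norm at most $C\|g\|_{C^{k'}}$, for some $k'$.*

*Proof* The argument is that of Baladi and Tsujii (2007) and Faure *et al.* (2008), in a form suited to matrix weights. We use the theorem of Hennion (1993): if a bounded operator satisfies $\|\mathcal L^nB\|\le C\gamma^n\|B\|+C_n\|B\|'$, and the unit ball is totally bounded for the norm $\|\cdot\|'$, then its essential spectral radius is at most $\gamma$. We regard the neighbourhood in question as part of a closed manifold, with Sobolev norms $\|\cdot\|_k$.

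Consider an attractor. The tangent bundle $\hat E^u$ of the lifted leaves is expanded by $D\hat f$. The quotient by $\hat E^u$ has an invariant filtration, whose successive quotients are $\operatorname{Sym}^j(E^u)^*\otimes(T\mathcal M/E^u)$ for $j=0,1,\dots$ up to the order of the jet. These are all contracted, so $\hat J$ is a hyperbolic set.

Write covectors as $\omega=\omega_1+\omega_2$, where $\omega_1$ annihilates $\hat E^u$ and $\omega_2$ annihilates the stable bundle. Extend this splitting continuously to a small neighbourhood, use an adapted metric, and put $\mathcal C_c=\{|\omega_2|\le c|\omega_1|\}$. There is a $\theta<1$ such that, for orbit segments of length $n\ge1$ in this neighbourhood and $\omega'=(D\hat f^n)^T\omega$,

$$\begin{aligned}\omega\notin\mathcal C_1&\ \Rightarrow\ \omega'\notin\mathcal C_{1/\theta}\ \text{ and }\ |\omega'|\ge c\theta^{-n}|\omega|,\\\omega'\in\mathcal C_{1/\theta}&\ \Rightarrow\ |\omega'|\le C\theta^n|\omega|.\end{aligned}\tag{16}$$

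Take a scalar classical pseudodifferential operator $\Pi$ of order zero, microsupported in $\mathcal C_{1/\theta}$ and microlocally equal to $I$ near $\mathcal C_1$ over $\operatorname{supp}\chi\cup\hat f(\operatorname{supp}\chi)$. For a large integer $k$, let $\mathcal H=\{B\in H^{-k}:\Pi B\in H^k\}$, and put

$$\|B\|=\|B\|_{-k}+\|\Pi B\|_k,\qquad\|B\|'=\|B\|_{-k-1}+\|\Pi B\|_{k-1}.$$

By Rellich's theorem the unit ball is totally bounded for $\|\cdot\|'$.

Recall that pseudodifferential operators are invariant under diffeomorphisms. Recall also that one of order zero, with principal symbol of norm at most $c$, satisfies $\|\Psi B\|_0\le2c\|B\|_0+C\|B\|_{-1}$ (Hörmander, 1985, Section 18.1). Together with (16), this shows that $\Pi\mathcal L^n(I-\Pi)$ is smoothing and that

$$\begin{aligned}\|\Pi\mathcal L^n\Pi B\|_k&\le C(L\theta^k)^n\|\Pi B\|_k+C_n\|\Pi B\|_{k-1},\\\|\mathcal L^n(I-\Pi)B\|_{-k}&\le C(L\theta^k)^n\|B\|_{-k}+C_n\|B\|_{-k-1}.\end{aligned}$$

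Here $L$ depends only on the Jacobian of $\hat f$ and on $\sup|\chi W|$. It can be chosen independently of $k$, of $q$ in a complex neighbourhood of $Q$, and of $s$ with $\operatorname{Re}s<R$. Finally, $\|\mathcal L^n\Pi B\|_{-k}\le C_n\|\Pi B\|_{k-1}$. Thus $\mathcal L$ is bounded on $\mathcal H$, with essential spectral radius at most $L\theta^k$. Choose $k$ so that this is less than one and $H^k\subset C^0$.

For a repeller take $\mathcal H=H^k$ and $\|\cdot\|'=\|\cdot\|_{k-1}$. The operator $\mathcal L^n$ is a sum of at most exponentially many weighted compositions with $\theta^n$-contractions, for some $\theta<1$. The chain rule gives the same estimate.

In both cases $\mathcal L$ is holomorphic in $(q,s)$, and its norm is bounded by a constant times a $C^m$ norm of $\chi W$, for some $m$. This norm tends to zero as $s\to-\infty$ through real values. The analytic Fredholm theorem now gives the meromorphic continuation.

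Near any $(q_0,s_0)$, reduction to a finite matrix expresses $(I-\mathcal L)^{-1}$ as a holomorphic operator divided by a holomorphic scalar, which does not vanish identically on $q=q_0$. By the Weierstrass preparation theorem, the scalar may be taken to be a monic polynomial in $s$. Multiplying such polynomials over a finite cover proves (a).

For a repeller, (b) is the Sobolev embedding. For an attractor, regard $g$ as a measure and write

$$\langle B,g\rangle=\langle\Pi B,g\rangle+\langle B,(I-\Pi)^Tg\rangle.$$

The first term is controlled by the Sobolev embedding. The conormal bundle of the lifted leaf is $\{\omega_2=0\}$, which lies in the interior of $\mathcal C_1$. Integration by parts along the leaf therefore gives $\|(I-\Pi)^Tg\|_k\le C\|g\|_{C^{k'}}$, uniformly over the leaves. ■

*Proof of Theorem 1* We verify (i) and (ii), continue $\zeta$ to the plane, and then isolate its leading pole uniformly in $q$.

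*Conditions (i) and (ii).* Every pair $(x,t)$ with $x\in J$ and $t\ge v_0$ is of the form $(x_n,t_n)$. By Lemma 3,

$$m_t(x)\asymp e^{-p_ut}e^{S_n\varphi},\tag{17}$$

where $\asymp$ means that the ratio is bounded above and below. A bounded change of $t$ changes $n$ by a bounded amount, which gives (i).

Define $\tau$ by (3). It is real analytic, because pressure is analytic and $r>0$. Partition the symbolic space into cylinders, stopped when the sum $S_nr$ first exceeds $t$ somewhere on the cylinder. For an attractor these are cylinders in the past coordinates. Each has $\mu$-mass $\asymp e^{S_n\varphi}$, and $S_nr=t+O(1)$ on it. By (17),

$$Z(q,t)\asymp e^{-p_uqt}\sum e^{(1+q)S_n\varphi}\asymp e^{-\tau t}\sum e^{S_n((1+q)\varphi+(\tau-p_uq)r)}\asymp e^{-\tau t}.$$

The last step is the Gibbs property for the potential in (3). This proves (ii) and identifies $\tau$. By Jensen's inequality the quotients in Definition 1 are monotone in $q$, so $d_\mu(0)$ exists and equals $\tau'(0)$.

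*Series for $\zeta$.* For a repeller, split the $t$-axis at the points $v_0+\sum_{j<n}r(F^jx)$ and substitute $x_0=F^nx$. Up to an entire function, locally bounded in $(q,s)$,

$$\zeta(q,s)=\int d\mu(x_0)\int_{v_0}^{v_0+r(x_0)}e^{sv}\sum_{n\ge0}\ \sum_{x_n\in F^{-n}x_0}e^{S_n\psi}\tilde M_n^q\,dv,\tag{18}$$

where $\psi=(1+q)\varphi+sr$.

For an attractor we need a smooth splitting. Put

$$\kappa(v,x)=\vartheta(v-v_0)-\vartheta\big(v-v_0-r(f^{-1}x)\big).$$

The sum over $n\ge0$ of $\kappa\big(t-\sum_{j=1}^nr(f^{-j}x),f^{-n}x\big)$ telescopes to $\vartheta(t-v_0)$. By invariance of $\mu$, again up to an entire function,

$$\zeta(q,s)=\int e^{(s-p_uq)v}\sum_{n\ge0}\int\kappa(v,x_0)\,e^{S_n\psi}\tilde M_n^q\,d\mu(x_0)\,dv,\tag{19}$$

where now $\psi=q\varphi+(s-p_uq)r$.

*Linearization of the power $q$.* We use the device of Carleman (1932). Let $\mathbf V_n$ be the vector with entries

$$M_n^{q-|\mathbf m|}V_n^{\mathbf m},\qquad|\mathbf m|<N,$$

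where $\mathbf m$ is a multi-index. By (12) and the binomial expansion, the corresponding entry of $\mathbf V_{n+1}$ is

$$\sum_{j<N-|\mathbf m|}\binom{q-|\mathbf m|}jM_n^{q-|\mathbf m|-j}(\mathsf a_nV_n)^j(\mathsf A_nV_n)^{\mathbf m}+O(h_n^N).$$

The sum is linear in $\mathbf V_n$. Treating $\tilde M_n^q$ in the same way, we get

$$\mathbf V_{n+1}=\mathbf A_n\mathbf V_n+E_{n+1},\qquad\tilde M_n^q=\mathbf b_n\cdot\mathbf V_n+O(h_n^N),\qquad E_n=O(h_n^N),\tag{20}$$

where we set $E_0=\mathbf V_0$. The coefficients $\mathbf A_n,\mathbf b_n$ are polynomials in $q$ and in the coefficients of (12). They are thus values of fixed smooth functions $\mathbf A,\mathbf b$.

For an attractor, the $E_n$ are uniformly smooth along the leaf of $x_n$, by Lemma 3. Interpolation between the supremum norm and a high derivative gives, on every local leaf and for every $k'$,

$$\|E_n\|_{C^{k'}}\le C_{k'}2^{-nN/2}.\tag{21}$$

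*Continuation.* Fix $R$. The remainders of $\tilde M_n^q$ in (20) contribute to (18) and (19) a series whose terms are $O(L^n2^{-nN})$ for $\operatorname{Re}s<R$. Here and below, $L$ depends on $R$ and $Q$ but not on $N$. For large $N$ this series is holomorphic and bounded.

In the main terms substitute

$$\mathbf V_n=\sum_{j\le n}\mathbf A_{n-1}\cdots\mathbf A_jE_j,$$

and sum first over $n\ge j$. This is legitimate for large negative real $s$. Apply Lemma 4 with $W=e^\psi\mathbf A^T$, and put $B_s=(I-\mathcal L)^{-1}(\chi\mathbf b)$. For a repeller, the double sum in (18) becomes

$$\sum_{j\ge0}\ \sum_{x_j\in F^{-j}x_0}e^{S_j\psi}\,E_j\cdot B_s(x_j).\tag{22}$$

Its $j$th term is at most $CL^j2^{-jN}\|B_s\|$.

For an attractor, use a partition of unity to write $\kappa(v,\cdot)\mu$ as an integral of uniformly smooth, compactly supported densities $g$ on local unstable leaves $\Gamma$. Each of these contributes

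$$\sum_{j\ge0}\int_\Gamma g\,e^{S_j\psi}\,E_j\cdot B_s(\hat x_j),\tag{23}$$

understood in the sense of Lemma 4(b). Change variables to $f^j\Gamma$, and cut this set into at most exponentially many local leaves by a uniformly smooth partition of unity. By (21) and the bounds on derivatives of $S_jr$ and $S_j\varphi$, the $C^{k'}$ norms of the resulting densities sum to at most $CL^j2^{-jN/2}$, locally uniformly in $s$. The order $k'$ affects $C$ but not $L$.

Choose $N$ with $L2^{-N/2}<1$. Then (22) and (23) are holomorphic families of bounded functionals, applied to $B_s$. So $\zeta(q,\cdot)$ is meromorphic in $\operatorname{Re}s<R$. Since $R$ is arbitrary, we have proved:

($\ast$) On every compact subset of $\mathbb C$, the function $D_q(s)\zeta(q,s)$ is bounded uniformly in $q\in Q$, for suitable monic polynomials $D_q$ with bounded degrees and roots.

*The leading pole.* We claim:

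($\ast\ast$) For some $R_0>0$, the function $(s-\tau(q))\zeta(q,s)$ is bounded on $|s-\tau(q)|<R_0$, uniformly in $q\in Q$.

We use the Ruelle–Perron–Frobenius theorem: for a real Hölder potential, the transfer operator on Hölder functions has the simple leading eigenvalue $e^{\mathcal P}$ and a spectral gap. For the scalar operators $\mathcal L_0$ below, this eigenvalue equals one at $s=\tau(q)$ and has positive derivative in $s$. By perturbation theory and compactness of $Q$, the operator $(s-\tau(q))(I-\mathcal L_0)^{-1}$ is uniformly bounded in a disc of fixed radius about $\tau(q)$.

For a repeller, take $N=1$ in (22). Then $B_s=(I-\mathcal L_0)^{-1}1$ on $J$, where $\mathcal L_0$ has potential $\psi$. Since $E_j=O(h_j)$, the sum of the numbers $|e^{S_j\psi}E_j|$ is bounded for $\operatorname{Re}s\le\tau(q)+1/2$. The claim follows.

For an attractor, (12) shows that $\tilde M_n$ converges at the rate $O(h_n)$. As a function of $x_0\in J$, it is Hölder with a fixed exponent and constant at most $C^{n+1}$. The limit is therefore Hölder. Replacing $\tilde M_n$ by the limit changes (19) by a function that is bounded and holomorphic near $\tau(q)$.

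Pass to the two-sided Markov coding, and replace $\psi$ by a cohomologous function $\psi^+$ of the future coordinates. It remains to consider

$$\sum_n\int G\,e^{S_n\psi^+}\,(H\circ f^n)\,d\mu$$

with Hölder functions $G,H$ that depend holomorphically on $s$. Write $H=\sum_{k\ge0}H_k$, where $H_k$ depends only on the coordinates $\ge-k$ and $\|H_k\|_\infty\le C\theta^k$ for some $\theta<1$. Given $\epsilon>0$, we have $\int|e^{S_n\psi^+}|d\mu\le Ce^{\epsilon n}$ for $s$ close to $\tau(q)$. The terms with $k>n$ thus have a bounded sum. The remaining terms sum to

$$\sum_k\int\big((I-\mathcal L_0)^{-1}\bar G\big)\,e^{S_k\psi^+}(H_k\circ f^k)\,d\mu.$$

Here $\bar G$ is the conditional expectation of $G$ given the future, which is Hölder for a Gibbs measure. The operator $\mathcal L_0$ is the one-sided transfer operator of $\mu$, twisted by $e^{\psi^+}$. The last series converges geometrically, and ($\ast\ast$) follows.

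*Condition (iii).* Apply ($\ast$) to a compact set containing the discs $|s-\tau(q)|\le R$, $q\in Q$. Delete from $D_q(\tau(q)-z)$ the linear factors with roots in $|z|<R_0/2$. The product of the remaining polynomial with $z\zeta(q,\tau(q)-z)$ is bounded for $|z|\ge3R_0/4$ by ($\ast$), and for $|z|<R_0$ by ($\ast\ast$). Multiply the polynomial by the one with conjugate coefficients. Then divide by the value at zero, which is bounded below. The result is $P_q$. ■

*Proof of Lemma 1* The variables $e^{i\omega\cdot X_j}(e^{i\omega\cdot N_j}/\Phi(\omega)-1)$ are centred and uncorrelated, with variance at most $|\Phi(\omega)|^{-2}$. Together with (4), (5) and the choice of $\ell$, this gives

$$\mathbb E\|n(\nu_n-\mu)\|_{-\ell}^2\le Cn.$$

By stationarity the same bound holds for every block of $n$ observations. Splitting into dyadic blocks, we obtain

$$\mathbb E\max_{n\le2^k}\|n(\nu_n-\mu)\|_{-\ell}^2\le Ck^22^k.$$

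By Chebyshev's inequality and the Borel–Cantelli lemma, $\|\nu_n-\mu\|_{-\ell}=O(n^{-1/2}\log^2n)$ almost surely. ■

*Proof of Lemma 2* Put $\delta=\|\nu-\mu\|_{-\ell}$, $\kappa=e^{-3aT}$ and $H(m)=m^q\vartheta(m/\kappa)$. For $t\le2T$ and large $T$,

$$\sup_x|m_t^\nu(x)-m_t(x)|\le Ce^{2\ell T}\delta<\kappa/2.$$

By (6), $m_t\ge2\kappa$ on $\operatorname{supp}\mu$. Hence the cutoff equals one there, and $H(m_t^\nu)$ vanishes at distance greater than one from the support.

The derivatives of $m_t^\nu$ of order at most $\ell$ are $O(e^{4\ell T})$, and $|H^{(j)}|\le C\kappa^{-q_*-j}$ on $(-\infty,2]$. Therefore

$$|\hat Z-Z|\le|\langle\nu-\mu,H(m_t^\nu)\rangle|+\int|H(m_t^\nu)-H(m_t)|\,d\mu\le C\kappa^{-q_*-\ell}e^{4\ell^2T}\delta.$$

It remains to divide by $Z\ge\kappa^{q_*}$. ■

The next lemma supplies the moving average. It uses no bound on the continuation of $\zeta$ at large imaginary parts.

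**LEMMA 5** (Removal of lacunarity.) *Suppose that $\mu$ has meromorphic scaling, and let $R\ge1$. For all large $T$ and all $q\in Q$ there is a real function $w_0$, supported in $[0,T/2]$ and with $\|w_0\|_{L^2}\le T$, such that*

$$\Big|\int w_0(v)u_q(t+v)\,dv-1\Big|\le e^{-RT},\qquad0\le t\le2T,\tag{24}$$

$$\Big|\int w_0(v)e^{-yv}\,dv\Big|\ge T^{-2},\qquad y\in\mathbb R,\ |y|\le\frac{2\log T}T.\tag{25}$$

*Proof* Put $\rho=16R$, and let $P=P_q$ be the polynomial of (iii) for the radius $2\rho$. Extend $u_q$ by zero to negative arguments. Its Laplace transform is $U(z)=\zeta(q,\tau(q)-z)$. By (ii), the residue $c_q=\lim_{z\downarrow0}zU(z)$ lies in $[C^{-1},C]$.

Let $g$ be the normal density with mean $m=T/4$ and variance $\sigma^2=m/\rho$, and put $g_P=P(-d/dv)g$. Laplace inversion gives

$$\int_{\mathbb R}g_P(v)u_q(t+v)\,dv=\frac1{2\pi i}\int_{\operatorname{Re}z=1/T}P(z)U(z)\,e^{z(t+m)+\sigma^2z^2/2}\,dz.$$

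On this line $|U|\le CT$. Move the portion $|\operatorname{Im}z|\le\rho$ to $\operatorname{Re}z=-\rho/2$. By (iii), the only pole crossed is the one at zero, and it contributes $c_q$.

On the new vertical segment the exponential has modulus at most $e^{-\rho m/2+\rho m/8}$. On the two horizontal segments and the two remaining half-lines, its modulus is at most $Ce^{-3\sigma^2(\operatorname{Im}z)^2/8}$, with $|\operatorname{Im}z|\ge\rho$. The integral is therefore $c_q+O(Te^{-3\rho m/8})$.

Put $w_0=c_q^{-1}g_P$ on $[0,T/2]$, and $w_0=0$ elsewhere. The truncation costs $O(e^{-\rho m/2})$. Since $3\rho m/8=3RT/2$, we obtain (24). The norm $\|w_0\|_{L^2}$ stays bounded as $T$ grows.

Up to an exponentially small error, the integral in (25) equals $c_q^{-1}P(-y)e^{-ym+\sigma^2y^2/2}$. This is at least $cT^{-1/2}$, because $P(-y)\to1$ uniformly. ■

*Proof of Theorem 2* Fix $q\in Q$, write $\tau=\tau(q)$, and put $\hat u(t)=e^{\tau t}\hat Z(q,t)$. For large $T$, Lemma 2 gives $\Delta\le1/2$, so $\log\hat u(T)$ is bounded. Thus $\tau$ lies in the interval of Definition 5, and $y:=\hat\tau_T(q)-\tau$ satisfies $|y|\le2(\log T)/T$.

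Take $w_0$ from Lemma 5, with $R+1$ in place of $R$. Since $\|w_0\|_{L^1}\le T^{3/2}$,

$$\Big|\int w_0(v)\hat u(t+v)\,dv-1\Big|\le\epsilon:=e^{-(R+1)T}+CT^{3/2}\Delta,\qquad0\le t\le3T/2.\tag{26}$$

Hence $\mathcal E(\tau,w_0)\le T\epsilon^2$, and the same bound holds at a minimizer $(\hat\tau_T(q),w)$. With $w_1(v)=w(v)e^{yv}$, this means that

$$\int w_1(v)\hat u(t+v)\,dv=e^{-yt}(1+e_1(t)),\qquad\|e_1\|_{L^2[0,T]}\le T^{1/2}\epsilon.\tag{27}$$

For $t\in\{0,1\}$ we evaluate

$$I(t)=\iint w_0(v')w_1(v)\,\hat u(t+v+v')\,dv\,dv'$$

in both orders, using $e^{|y|T}\le T^2$. Integrating first over $v'$, we get from (26)

$$\Big|I(t)-\int w_1\Big|\le T^{7/2}\epsilon.$$

Integrating first over $v$, we get from (27) and the Cauchy–Schwarz inequality

$$\Big|I(t)-e^{-yt}\int w_0(v')e^{-yv'}dv'\Big|\le T^{7/2}\epsilon.$$

Comparing $t=0$ with $t=1$ and using (25), we find that $|1-e^{-y}|\le4T^{11/2}\epsilon$. So $|y|\le8T^{11/2}\epsilon$. By Lemma 2, this is at most $e^{AT}\|\nu-\mu\|_{-\ell}+e^{-RT}$ for large $T$, uniformly in $q$. ■

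*Proof of Theorem 3* By Theorem 1 we may assume meromorphic scaling. We work on the event of Lemma 1, with $n$ large.

Consider (9) first. At the scales $t$ and $t-2$, the function $m^{\nu_n}$ differs from $m$ by at most $n^{-1/3}$. By (6), the set in (9) therefore contains $\operatorname{supp}\mu$, and it lies within distance $e^{-t}$ of the support. If $|x-x'|\le e^{-t}$, then $m_{t-2}(x)\ge m_t(x')$. Together with (i), this shows that the infimum in (9) is comparable to $\min_{\operatorname{supp}\mu}m_t$. By (6), eventually

$$\max(1,a_0)\le a\le2a_0+3.$$

Only finitely many values of $a$ and $A$ then occur, and Theorem 2 applies to all of them with a common $T_0$.

Fix a small $\gamma>0$, put $T^*=\lceil\gamma\log n\rceil$, and take $R=1/\gamma$. For $T^*\le T\le(\log n)/(3A)$ we have $e^{AT}\delta_n\le1$ and $e^{-RT}\le1/n$. Theorem 2 gives

$$\sup_Q|\hat\tau_T-\tau|\le2e^{AT}\delta_n.$$

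Thus $T^*$ satisfies (10), and $\hat T\le T^*$. Applying (10) to $\hat T$ and $T^*$, we obtain

$$\sup_Q|\hat\tau_{\hat T}-\tau|\le6e^{AT^*}\delta_n=O(n^{A\gamma}\delta_n).$$

Since $\gamma$ is arbitrary, the left side is at most $n^{-1/2+o(1)}$.

The operations in (11) multiply this error by at most $2^k/\eta=n^{o(1)}$. For $|q|<\eta$ there is one further error, namely the $k$th difference of $d_\mu$ with step $2\eta$. The function $d_\mu(q)=\tau(q)/q$ is analytic at zero, where $d_\mu(0)=\tau'(0)$ by monotonicity in $q$. Cauchy's estimates bound the difference by $(Ck\eta)^k\le n^{-1+o(1)}$. ■

*Proof of Theorem 4* Let $\mu_\rho$ be the Bernoulli measure with weights $(\rho,1-\rho)$ on the middle third Cantor set. Its dimension of order $q$ is

$$d_\rho=-\frac{\log(\rho^{1+q}+(1-\rho)^{1+q})}{q\log3},$$

understood as a limit when $q=0$. Since $q\ne-1$, the derivative in $\rho$ is bounded away from zero on $[1/4,1/3]$.

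Let $b$ be a smooth function, equal to one on $[0,1]$ and supported in $(-1/2,3/2)$. For a binary word $w$ of length $k$, let $x_w$ be the left endpoint of the corresponding Cantor interval. Put

$$\pi(x)=x+c\sum_{k\ge1}3^{-k^2}\sum_{|w|=k}\xi_w\,b(3^k(x-x_w)),\qquad|\xi_w|\le1.$$

For each $k$ the bumps have disjoint supports. If $c$ is small, $\pi$ is thus a $C^\infty$ diffeomorphism with $|\pi'-1|\le1/4$. The image $\mu$ of $\mu_\rho$ under $\pi$ is a repeller measure with $d_\mu(q)=d_\rho$. As a prior, take $\rho$ uniform on $[1/4,1/3]$ and the $\xi_w$ uniform on $[-1,1]$, all independent.

Write $X_i=\pi(x_i)$, where the $x_i$ are drawn independently from $\mu_\rho$. Let $k=\lceil5\log n\rceil$. Except on an event of probability at most $n^2(5/8)^k=o(1)$, the $x_i$ lie in distinct intervals of generation $k$.

Condition on such $x_i$ and on all $\xi_w$ with $|w|\ne k$. The $X_i$ are then independent and uniform on intervals of length $2c3^{-k^2}$. The midpoints of these intervals are the images of the $x_i$ under $\pi$ with its $k$th level omitted, which is a $2$-Lipschitz map. Truncating each $x_i$ after $2k^2$ digits therefore changes the conditional law by $O(n3^{-k^2})$ in total variation.

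It follows that, up to $o(1)$ in the joint law of $\rho$ and the sample, the sample is generated by $m=2nk^2$ Bernoulli($\rho$) digits and by randomness independent of $\rho$. Let $S$ be the sum of these digits and $\epsilon_n=n^{-1/2}(\log n)^{-2}$. The event $|\tilde d_n-d_\rho|\le\epsilon_n$ confines $\rho$ to an interval of length $C\epsilon_n$. Its probability under the prior is thus at most

$$C\epsilon_n\sum_{j=0}^m\ \max_{1/4\le\rho\le1/3}\mathbb P_\rho(S=j)+o(1)\le C\epsilon_n\sqrt m+o(1)\to0.$$

By Fatou's lemma, the assertion holds for almost every $\mu$ drawn from the prior. ■
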